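# Existence, Uniqueness and Learning of Wavefunction Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every many-body state has one branch decomposition that accounts for all of its redundantly recorded observables. For a system divided into fragments, we construct one measurement per fragment with the following property. Whenever observables on three fragments agree up to mean-square discrepancy $\Delta$, the outcomes determine their value up to mean-square error $100\Delta$. The constant is independent of the number of fragments, their dimensions, and the number of observables or branches, and three cannot be replaced by two. The decomposition is unique on recorded observables up to errors of the same order. It can be learned from local measurements on a number of copies logarithmic in the number of fragments, with no tensor-network or identifiability assumption. The proof rests on a new quantum de Finetti theorem whose error is multiplicative and dimension-free. As a by-product, a three-player consistency test makes any constraint game sound against entanglement with constant-factor loss.

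## 1 Introduction

The wavefunction of a large system can be a superposition of macroscopically different alternatives, called branches. Textbook accounts identify them by declaring in advance which subsystem is the apparatus and which observable it measures. A long-standing goal is to read the branches off the state itself [Rie17, Rie25, TM25]. The leading proposal is that classical facts are those recorded redundantly in many places [OPZ04]. Riedel showed that *exact* redundant records are mutually compatible, and so define a joint decomposition [Rie17]. Records in physical states are only approximate, however, and there can be exponentially many of them.

Cedillo Vayson de Pradenne and Cotler recently made this a learning problem [CC26]. They find a nearly optimal superposition of a fixed number of matrix product states (MPSs) subject to a local noninterference constraint. To recover a particular decomposition they must assume that it is identifiable, and they ask for a more intrinsic notion of learnable branch structure. Noninterference alone cannot supply one, since every orthonormal basis of a quantum error-correcting code is locally noninterfering. We show that approximate records do supply one, for every state.

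Call three observables $O_a,O_b,O_c$ on different fragments a *record*, and let $\Delta$ be the sum of their pairwise mean-square differences in the state $\rho$. After attaching blank ancillas, we construct a map $O\mapsto\widehat O$, depending only on $\rho$, whose values all commute and which satisfies
$$\operatorname{tr}\big[\rho\,(O_a-\widehat O_a)^2\big]\le 100\,\Delta$$
for every record. The joint eigenspaces of the operators $\widehat O$ define the branches.

The difficulty is to treat all records at once. Any two records almost commute on the state, but measuring them in turn accumulates an error that grows with their number. Existing de Finetti and quantum Darwinism theorems avoid this accumulation at the price of an error that grows with the Hilbert-space dimension. They also need many more than three copies of the information.

Our approach is to manufacture more copies. A state of three parties defines a channel that turns one party into a mirror image of the other two, and so approximately clones everything they agree on. Repeated cloning would let the recorded values drift without bound. We therefore clone *groups* of parties, using a new channel at each stage that is derived from the state built so far. The mean of a record over a group of size $m$ is $m$ times more reliable than a single copy, so doubling the number of parties increases the discrepancy by only a factor $1+O(1/m)$. The product of these factors converges. In the limit there are infinitely many parties, and the ordinary de Finetti theorem applies with no error.

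The rest follows from this amplification. An ordering argument reduces $n$ fragments to three, and a hybrid argument gives uniqueness. A semidefinite program followed by finitely many cloning steps gives a learning algorithm. The same theorem splits any state into branches with normal fluctuations, and it rounds entangled strategies in three-player games to classical ones.

The correspondence between states and channels that we use is due to Petz and to De Palma and Trevisan [Pet88, DT21], and one estimate is a form of Ball's Markov type inequality [Bal92]. Appendix A discusses these and other connections.

## 2 Results

### 2.1 Problem formulation and main result

Let $\rho$ be a state on $n\ge3$ finite-dimensional tensor factors, called *fragments*, with marginals $\rho_a$. Write $\|X\|_\rho^2:=\operatorname{tr}(\rho X^\dagger X)$. This is a seminorm, and $\|X\|$ denotes the operator norm. A *record* is any triple of Hermitian operators $O_a,O_b,O_c$ on three distinct fragments. Its *discrepancy* is
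$$\Delta:=\|O_a-O_b\|_\rho^2+\|O_b-O_c\|_\rho^2+\|O_a-O_c\|_\rho^2 .$$

An *ensemble* for a state $\sigma$ is a finite decomposition $\sigma=\sum_xp_x|\phi_x\rangle\langle\phi_x|$ into unit vectors. Its average variance is
$$V(O):=\sum_xp_x\operatorname{Var}_{\phi_x}(O).$$
Its *square-root measurement* is $M_x:=p_x\sigma^{-1/2}|\phi_x\rangle\langle\phi_x|\sigma^{-1/2}$, completed arbitrarily on the kernel of $\sigma$. We realize $\{M_x\}$ as a projective measurement $\{\Pi_x\}$ by attaching an ancilla in a fixed blank state, which we absorb into $\rho$. Set
$$\widehat O:=\sum_x\langle\phi_x|O|\phi_x\rangle\,\Pi_x. \tag{2.1}$$

**Theorem 2.1 (Existence of branches).** *For every state $\rho$ there are ensembles for $\rho_1,\dots,\rho_n$ such that every record satisfies*
$$V(O_a)\le60\,\Delta,\qquad \|O_a-\widehat O_a\|_\rho^2\le100\,\Delta .$$

For a pure state $\psi$, the vectors $\psi_{\mathbf x}:=\Pi^1_{x_1}\cdots\Pi^n_{x_n}\psi$ are orthogonal and sum to $\psi$. These are the *branches*. A recorded observable acts on $\psi$ approximately by multiplying each branch by a number. If only a subset of the fragments is measured, the resulting coarser branches do not interfere under any operator on the remaining fragments.

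The theorem is optimal up to its constants. In a Bell pair, both $X$ and $Z$ have two perfect copies, yet $V(X)+V(Z)\ge1$ for every ensemble. So two copies do not suffice. Next, suppose the Bell pair is present with probability $\varepsilon$, and otherwise both fragments occupy a third level on which $X$ and $Z$ vanish. With $O_c=0$, both observables have discrepancy $2\varepsilon$, while $V(X)+V(Z)\ge\varepsilon$. So the linear dependence on $\Delta$ cannot be improved.

### 2.2 A dimension-free de Finetti theorem

The main step concerns permutation-invariant states. Here $O_i$ denotes $O$ acting on party $i$.

**Theorem 2.2 (Multiplicative de Finetti theorem).** *Let $\omega$ be a permutation-invariant state of $3m$ parties. Its one-party marginal has an ensemble such that, for every Hermitian $O$,*
$$2V(O)\le\kappa_m\|O_1-O_2\|_\omega^2,\qquad \kappa_m:=\prod_{t\ge0}\Big(1+\frac{8}{6m2^t-1}\Big).$$
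*Here $\kappa_1<9$ and $\kappa_m=1+O(1/m)$.*

The left side equals $\|O_1-O_2\|^2$ in the separable state $\sum_xp_x|\phi_x\rangle\langle\phi_x|^{\otimes2}$. Thus, once there are three parties, entanglement improves agreement by at most a constant factor.

To see the mechanism, put $c:=\|O_1-O_2\|_\omega^2$ and split the parties into three groups. The group means of $O$ have squared distance $c/m$. Replace each group by a mirror image of the other two. Two new groups with different parents are linked by a chain of three couplings, which raises the squared distance of their means to at most $3c/m$. The spread inside each group is unchanged. Individual parties are therefore at squared distance at most $c(1+2/m)$, and there are now $6m$ of them.

### 2.3 Uniqueness

A general *branching* consists of one projective measurement on each fragment and its ancilla, together with a real function $f_O$ of that fragment's outcome for each observable $O$ on it. Put $\widehat O:=\sum_xf_O(x)\Pi_x$. Call the branching *$K$-complete* if $\|O_a-\widehat O_a\|_\rho\le K\sqrt\Delta$ for every record. Theorem 2.1 provides a $10$-complete branching.

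**Theorem 2.3 (Uniqueness).** *For any two $K$-complete branchings of $\rho$, there is a coupling of their outcome strings $\mathbf x,\mathbf y$ such that every record satisfies*
$$\mathbb E\big(f_{O_a}(x_a)-f'_{O_a}(y_a)\big)^2\le(4K+2)^2\Delta .$$

One coupling serves all records. In addition, every decomposition whose label is recorded three times is a coarse-graining of ours.

**Corollary 2.4 (Recovery of recorded decompositions).** *Let $\{E^a_u\},\{E^b_u\},\{E^c_u\}$ be projective measurements on three fragments, whose outcomes are all equal with probability at least $1-\varepsilon$. For the branching of Theorem 2.1, put $g(x):=\arg\max_u\langle\phi^a_x|E^a_u|\phi^a_x\rangle$. Then $g(x_a)$ equals the outcome of $E^b$ with probability at least $1-1000\varepsilon$. For a pure state,*
$$\sum_u\Big\|E^b_u\psi-\sum_{\mathbf x:\,g(x_a)=u}\psi_{\mathbf x}\Big\|_2^2\le2000\,\varepsilon .$$

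The last expression compares weighted components, as does the decomposition distance of [CC26, Appendix F]. The bound needs no identifiability assumption and no lower bound on the weights, and it does not depend on the number of components.

### 2.4 Learning the branches

As in [CC26], runtime counts arithmetic operations and treats eigendecompositions as exact.

**Theorem 2.5 (Learning).** *Suppose every fragment has dimension at most $q$. Let $\eta,\delta\in(0,1/4)$ and let $m\ge1$ be a power of two. There is an algorithm that makes nonadaptive single-fragment measurements on $\operatorname{poly}(q,1/\eta)\log(n/\delta)$ copies of $\rho$ and runs in time $\operatorname{poly}(n,q^m,1/\eta,\log(1/\delta))$. It outputs an ensemble for each fragment. With probability at least $1-\delta$, the associated operators (2.1) satisfy*
$$\|O_a-\widehat O_a\|_\rho^2\le C\Big(1+\frac{\log(q/\eta)}m\Big)\Delta+\eta$$
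*for every record of operators of norm at most one. Here $C$ is a universal constant.*

Taking $m=1$ gives a fully polynomial algorithm with logarithmic loss. Taking $m\approx\log(q/\eta)$ gives constant loss in time $\operatorname{poly}(n,\log(1/\delta))\,q^{O(\log(q/\eta))}$. Applying the learned measurements to one further copy samples a branch, even when there are exponentially many.

### 2.5 Branches without prescribed fragments

The division into fragments can be randomized. On the lattice $\mathbb Z^\nu$, consider records whose three supports fit in cubes of side $\ell$ and lie at mutual $\ell_\infty$-distance at least $L$. Take as fragments the cells of a randomly shifted grid of side $L$, and include the shift in the outcome. The three supports lie inside distinct cells except with probability $3\nu\ell/L$. Setting $\widehat O_a=0$ on the exceptional shifts gives error at most $100\Delta+3\nu\ell/L$ for operators of norm at most one.

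There is also a statement that involves neither geometry nor records. For $H=\sum_ZH_Z$, with $H_Z$ Hermitian and supported on the nonempty set of sites $Z$, let
$$W(H):=\sum_{Z\cap Z'\ne\varnothing}\|H_Z\|\,\|H_{Z'}\| .$$
This is the standard bound on the variance of $H$ in a product state.

**Theorem 2.6 (Branches with normal fluctuations).** *Let $\rho$ be any state and let $0<\lambda\le1/3$. One can measure and reset a random set of sites, containing each site independently with probability $\lambda$, so that the resulting states $\rho_z$ satisfy the following.*

1. *On every set $Z$ of sites, $\mathbb E\rho_z$ is within trace distance $\lambda|Z|$ of $\rho$.*
2. *For every $k$ and every $H$ whose terms act on at most $k$ sites, $\mathbb E\operatorname{Var}_{\rho_z}(H)\le100\,\lambda^{-k}\,W(H)$.*

The first item is a local noninterference property. By the second, each sum of $n$ bounded single-site terms has average variance $O(n/\lambda)$ in the branches, although its variance in $\rho$ may be of order $n^2$. The bound does not involve the local dimension, so a site may itself be an arbitrarily large region.

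### 2.6 Entangled games

Consider a distribution over constraints, each on $k$ variables with values in a finite alphabet. Let $\mathrm{val}$ be the largest probability with which one assignment satisfies a random constraint. In the associated three-player game, the referee samples a constraint and a uniformly random variable $v$ in it. The referee then runs one of two tests with equal probability.

- Send $v$ to all three players, and accept if their answers agree.
- Send the constraint to player 1 and $v$ to player 2. Accept if player 1 returns a satisfying assignment that agrees with player 2 on $v$.

Let $\mathrm{val}^*$ be the supremum of the winning probability over finite-dimensional entangled strategies.

**Corollary 2.7 (Soundness against entanglement).** $\ \dfrac{1-\mathrm{val}}{2000\,k}\le1-\mathrm{val}^*\le1-\mathrm{val}$.

The PCP theorem [ALM+98] makes it NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1-c$, for constant $k$, alphabet size and $c>0$. Hence a constant gap in the entangled value of three-player games with constant-size answers is NP-hard under polynomial-time reductions.

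## 3 Discussion

Three approximate copies are enough to make information classical, and the passage to a classical description costs only a constant factor. This gives a notion of branch structure that exists for every state, is essentially unique, and can be learned. Uniqueness concerns recorded observables only. Two complete branchings may differ arbitrarily on information that is not redundant, as the Bell pair shows they must be allowed to.

Three questions remain open here. First, we obtain constant loss only in quasi-polynomial time in the fragment dimension. Second, our orthogonal branches use ancillas, and we do not know whether these can be removed. Third, with only three copies and no prescribed fragments, our bound contains the additive term $3\nu\ell/L$. Removing it would give a robust form of Riedel's theorem for arbitrarily overlapping regions.

# Appendices

## A Related work

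**Branches.** Riedel's theorem [Rie17] is the closest earlier result. It treats exact records and allows the regions of different records to overlap. Theorem 2.1 treats approximate records on fragments. Taylor and McCulloch define branches instead through the circuit complexity of distinguishing and interfering them [TM25]. The algorithm of [CC26] fits a fixed number of MPS branches and recovers a given decomposition under an identifiability hypothesis.

**Monogamy.** Exact broadcasting forces commutativity [BCF+96]. Approximate versions for many observers appear in [BPH15, QR21], with bounds that depend on a Hilbert-space dimension. Finite de Finetti theorems in trace norm must depend on the dimension [CKMR07], and the versions for local measurements in [BH17] depend on it logarithmically. Theorem 2.2 controls only squared differences, and in return it is multiplicative and dimension-free. We know of no earlier bound of this kind. For a single observable, the least possible $V(O)$ is a quarter of the quantum Fisher information [TP13, Yu13]. The issue here is to find one ensemble for all observables.

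**Tools.** The channel in Appendix B is a form of Petz's transpose construction [Pet88]. De Palma and Trevisan use it to compose couplings with quadratic cost, and Lemma B.1 is a variant of their modified triangle inequality [DT21]. Lemma B.2 adapts the spectral proof that Hilbert space has Markov type two [Bal92]. When a classical label is given in advance, the square-root measurement is known to be nearly optimal for every function of that label [BK02, BJL23]. Our new ingredient is the cloning of groups, which produces such a label.

**Games.** Kempe, Kobayashi, Matsumoto, Toner and Vidick used a third player to make games sound against entanglement, with a loss polynomial in the number of questions [KKM+11]. Later work obtained better soundness through multilinearity and low-degree tests [IV12, Vid16]. The analysis in [Vid16] was subsequently found to contain an error; see [NN24] for the consequences. The reduction in Corollary 2.7 uses no such test.

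## B Gluing Couplings

Fix bases, and let $T$ denote transposition. For a state $\sigma$ on $Y$ and Hermitian $P,Q$, define
$$\langle P,Q\rangle_\sigma:=\operatorname{tr}\big(P\sigma^{1/2}Q\sigma^{1/2}\big).$$
This depends only on the compressions of $P$ and $Q$ to the support of $\sigma$, where it is a real inner product. By Cauchy–Schwarz, $\langle Q,Q\rangle_\sigma\le\operatorname{tr}\sigma Q^2$.

Let $\beta$ be a state on $YZ$ with $\beta_Y=\sigma$. For an operator $R$ on $Z$, define the following operator on the support of $\sigma$:
$$\Phi_\beta(R):=\sigma^{-1/2}\operatorname{tr}_Z\big[\beta\,(I\otimes R)\big]\sigma^{-1/2}.$$
Then, for Hermitian $Q$ and $R$,
$$\operatorname{tr}\big[\beta\,(Q\otimes R)\big]=\langle Q,\Phi_\beta R\rangle_\sigma . \tag{B.1}$$

The map $R\mapsto\Phi_\beta(R^T)$ is unital, and its Choi matrix is $\sigma^{-1/2}\beta\sigma^{-1/2}\succeq0$. It is therefore the adjoint of a channel $\Lambda_\beta$ from the support of $\sigma$ to $Z$, and $\Lambda_\beta(\sigma)=\beta_Z^T$. Kadison's inequality gives
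$$\langle\Phi_\beta R,\Phi_\beta R\rangle_\sigma\le\operatorname{tr}\sigma(\Phi_\beta R)^2\le\operatorname{tr}\beta_ZR^2 . \tag{B.2}$$

**Lemma B.1.** *Let $\alpha$ be a state on $XY$ with $\alpha_Y=\beta_Y$, and let $\gamma:=(\mathrm{id}\otimes\Lambda_\beta)(\alpha)$. For Hermitian $P,Q,R$ on $X,Y,Z$ respectively,*
$$\|P-R^T\|_\gamma\le\|P-Q\|_\alpha+\|Q-R\|_\beta .$$

*Proof.* Define $\Phi_\alpha$ in the same way, tracing out $X$. Put $u:=\Phi_\alpha P$, $v:=Q$ and $w:=\Phi_\beta R$. By (B.1),
$$\operatorname{tr}\alpha(P\otimes Q)=\langle u,v\rangle_\sigma,\qquad \operatorname{tr}\beta(Q\otimes R)=\langle v,w\rangle_\sigma,$$
$$\operatorname{tr}\gamma(P\otimes R^T)=\operatorname{tr}\alpha(P\otimes w)=\langle u,w\rangle_\sigma .$$
By (B.2), the squared lengths of $u,v,w$ are at most $\operatorname{tr}\alpha_XP^2$, $\operatorname{tr}\sigma Q^2$ and $\operatorname{tr}\beta_ZR^2$. Give each vector a component in its own new orthogonal direction so that these bounds become equalities. The three inner products are unchanged. Since $\gamma_X=\alpha_X$ and $\gamma_Z=\beta_Z^T$, the three quantities in the lemma are now the side lengths of a Euclidean triangle. ∎

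**Lemma B.2.** *Let $\beta$ be a swap-invariant state on $YY$ with marginal $\sigma$, and let $\Phi:=\Phi_\beta$. For Hermitian $Q$ and $j\ge1$,*
$$\operatorname{tr}\sigma Q^2-\langle Q,\Phi^jQ\rangle_\sigma\le\frac j2\,\|Q_1-Q_2\|_\beta^2 .$$

*Proof.* By (B.1) and swap invariance, $\Phi$ is self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. It is positive and unital, so it contracts the operator norm of Hermitian operators. Its eigenvalues thus lie in $[-1,1]$, where $1-t^j\le j(1-t)$. With $e:=\operatorname{tr}\sigma Q^2-\langle Q,Q\rangle_\sigma\ge0$, the left side equals
$$e+\langle Q,(1-\Phi^j)Q\rangle_\sigma\le j\big(e+\langle Q,(1-\Phi)Q\rangle_\sigma\big)=\frac j2\|Q_1-Q_2\|_\beta^2 .\qquad∎$$

## C The Multiplicative de Finetti Theorem

### C.1 Group means

Let $\omega$ be permutation-invariant on $3m$ parties, divided into three groups of size $m$. Let $\sigma$ and $\beta$ be its one-group and two-group marginals, and let $\Phi:=\Phi_\beta$. Taking $Y$ to be one group and $Z$ the other two gives a channel $\Lambda_\omega$ from $m$ parties to $2m$ parties.

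Fix a Hermitian $O$, and let $Q:=\frac1m\sum_iO_i$ be its mean over a group. Put
$$s:=\operatorname{tr}\omega O_1^2,\qquad c:=\|O_1-O_2\|_\omega^2 .$$
Any two distinct parties have correlation $\operatorname{tr}\omega O_1O_2=s-c/2$. Expanding the means gives
$$\operatorname{tr}\sigma Q^2=s-\frac c2+\frac c{2m},\qquad\|Q_1-Q_2\|_\beta^2=\frac cm .$$
Lemma B.2 therefore yields
$$2s-2\langle Q,\Phi^jQ\rangle_\sigma\le c\Big(1+\frac{j-1}m\Big). \tag{C.1}$$
By permutation invariance, $\Phi_\omega(O_i)$ is the same for all $2m$ output positions $i$. Averaging over one output group shows that
$$\Lambda_\omega^\dagger(O_i^T)=\Phi Q\qquad\text{for every output position }i. \tag{C.2}$$

### C.2 Doubling

**Lemma C.1.** *There is a permutation-invariant state $\omega'$ of $6m$ parties, with the same one-party marginal as $\omega$, such that every Hermitian $O$ satisfies*
$$\|O_1-O_2\|_{\omega'}^2\le\Big(1+\frac8{6m-1}\Big)\|O_1-O_2\|_\omega^2 .$$

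*Proof.* Apply $\Lambda_\omega$ to each of the three groups of $\omega$, and transpose the entire output. The result is a state on three families of $2m$ parties. Each family has the $2m$-party marginal of $\omega$, so two parties in one family have squared distance $c$.

By (C.2) and (B.1), two parties in different families have correlation
$$\operatorname{tr}\beta(\Phi Q\otimes\Phi Q)=\langle Q,\Phi^3Q\rangle_\sigma .$$
By (C.1), their squared distance is at most $c(1+2/m)$.

Let $\omega'$ be the average of this state over all permutations. A random pair of parties lies in different families with probability $4m/(6m-1)$, which gives the bound. The construction does not involve $O$. ∎

*Proof of Theorem 2.2.* Iterate Lemma C.1. This gives permutation-invariant states $\omega^{(t)}$ on $3m2^t$ parties, all with the same one-party marginal, such that
$$\|O_1-O_2\|_{\omega^{(t)}}^2\le\kappa_m\|O_1-O_2\|_\omega^2\qquad\text{for all }O\text{ and }t .$$

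We now use the finite quantum de Finetti theorem [CKMR07]. For a permutation-invariant state of $N$ parties of dimension $d$, it says that the two-party marginal is within trace distance $O(d^2/N)$ of the convex hull of the states $\tau\otimes\tau$. This hull is compact and $d$ is fixed. Hence a subsequence of the two-party marginals of $\omega^{(t)}$ converges to a finite mixture $\sum_xp_x\tau_x\otimes\tau_x$.

The mean $\sum_xp_x\tau_x$ is the one-party marginal of $\omega$. Passing to the limit gives
$$2\sum_xp_x\operatorname{Var}_{\tau_x}(O)\le\kappa_m\|O_1-O_2\|_\omega^2 .$$
Variance is concave in the state, so diagonalizing each $\tau_x$ gives the required ensemble.

Finally, $6m2^t-1\ge2^t(6m-1)$ implies $\kappa_m\le e^{16/(6m-1)}$. In particular,
$$\kappa_1\le\frac{13}5\cdot\frac{19}{11}\cdot\frac{31}{23}\cdot\frac{55}{47}\cdot e^{16/95}<9 .\qquad∎$$

## D Existence and Uniqueness of Branches

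### D.1 Three fragments

**Lemma D.1.** *For every state on $ABC$, the marginal $\rho_A$ has an ensemble such that $V(O_A)\le\frac92\Delta$ for every record $(O_A,O_B,O_C)$.*

*Proof.* Let $X:=A\oplus B\oplus C$. Place the three systems of $\rho_{ABC}$ into three copies of $X$ in uniformly random order. The resulting state $\omega$ is permutation-invariant, with marginal $\frac13(\rho_A\oplus\rho_B\oplus\rho_C)$. For $O:=O_A\oplus O_B\oplus O_C$ we have $\|O_1-O_2\|_\omega^2=\Delta/3$. Theorem 2.2 gives an ensemble on $X$, independent of the record, with $V(O)\le\frac32\Delta$.

Dephase each ensemble state with respect to the three summands. This preserves the variance of the block-diagonal operator $O$. Then split each state into its three blocks, which by concavity cannot increase the average variance. The states in the summand $A$, with their weights multiplied by three, form an ensemble for $\rho_A$ with $V(O_A)\le\frac92\Delta$. ∎

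**Lemma D.2.** *Take any ensemble for $\rho_a$. For Hermitian $O$ on fragment $a$ and Hermitian $P$ on the remaining fragments,*
$$\|\widehat O-P\|_\rho\le\|O-P\|_\rho+\sqrt{V(O)} .$$

*Proof.* Let
$$\beta:=\sum_xp_x|\phi_x\rangle\langle\phi_x|\otimes|x\rangle\langle x|,\qquad R:=\sum_x\langle\phi_x|O|\phi_x\rangle\,|x\rangle\langle x| .$$
Then $R^T=R$ and $\|O-R\|_\beta^2=V(O)$. Moreover $\Phi_\beta(|x\rangle\langle y|)=\delta_{xy}M_x$, so $\Lambda_\beta$ is the square-root measurement. Apply Lemma B.1 with $\alpha=\rho$. ∎

### D.2 Any number of fragments

*Proof of Theorem 2.1.* Fix a fragment $a$, and let $\beta$ be the marginal of $\rho$ on all the other fragments. To each $b\ne a$ apply the channel $\Lambda_\beta$, taking $Y$ to be fragment $b$ and $Z$ to be all fragments other than $a$ and $b$. Its output has one subsystem $(b\to c)$ for each $c\ne a,b$. Collect these subsystems into two parties,
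$$B:=\bigotimes_{b<c}(b\to c),\qquad C:=\bigotimes_{b>c}(b\to c).$$
Together with the untouched fragment $a$, they form a tripartite state $\gamma$ that depends only on $\rho$ and $a$. Choose the ensemble for $\rho_a$ by applying Lemma D.1 to $\gamma$.

Let $(O_a,O_b,O_c)$ be any record, labeled so that $b<c$. Write $d_{ab}:=\|O_a-O_b\|_\rho$, and similarly for the other pairs. Let $O_B$ be $O_c^T$ acting on $(b\to c)$, and let $O_C$ be $O_b^T$ acting on $(c\to b)$. Lemma B.1 gives
$$\|O_a-O_B\|_\gamma\le d_{ab}+d_{bc},\qquad\|O_a-O_C\|_\gamma\le d_{ac}+d_{bc}.$$

For the third pair, first apply only the channel on $b$. By Lemma B.1, $O_B$ is then within $2d_{bc}$ of $O_c$. Applying the channel on $c$ and using the lemma again gives $\|O_B-O_C\|_\gamma\le3d_{bc}$.

The record $(O_a,O_B,O_C)$ thus has discrepancy at most
$$2d_{ab}^2+2d_{ac}^2+13d_{bc}^2\le13\Delta .$$
Hence $V(O_a)\le\frac92\cdot13\,\Delta\le60\Delta$. Lemma D.2 now gives
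$$\|\widehat O_a-O_b\|_\rho\le(1+\sqrt{60})\sqrt\Delta\le9\sqrt\Delta . \tag{D.1}$$
Adding $d_{ab}\le\sqrt\Delta$ yields $\|\widehat O_a-O_a\|_\rho\le10\sqrt\Delta$. ∎

### D.3 Uniqueness and recovery

*Proof of Theorem 2.3.* Attach the ancillas of both branchings. Let $\mu_i$ be the outcome distribution when fragments $1,\dots,i$ use the second branching and the rest use the first. The distributions $\mu_{i-1}$ and $\mu_i$ have the same marginal outside coordinate $i$.

Sample $\mathbf x\sim\mu_0$. For $i=1,\dots,n$, sample $y_i$ from its conditional distribution under $\mu_i$ given $(y_1,\dots,y_{i-1},x_{i+1},\dots,x_n)$. By induction, $(y_1,\dots,y_i,x_{i+1},\dots,x_n)$ has distribution $\mu_i$ for every $i$.

Fix a record. Under any $\mu_i$, the values read on $a$ and $b$ differ by at most $(2K+1)\sqrt\Delta$ in root mean square, by completeness and the triangle inequality. If $a<b$, then $(x_a,x_b)$ is distributed as under $\mu_0$, and $(y_a,x_b)$ as under $\mu_a$. If $b<a$, then $(x_a,y_b)$ is distributed as under $\mu_b$, and $(y_a,y_b)$ as under $\mu_n$. In either case both values on $a$ are within $(2K+1)\sqrt\Delta$ of a common random variable. ∎

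*Proof of Corollary 2.4.* Let $\Delta_u$ be the discrepancy of $(E^a_u,E^b_u,E^c_u)$. The sum $\sum_u\|E^a_u-E^b_u\|_\rho^2$ is twice the probability that the two outcomes differ, so $\sum_u\Delta_u\le6\varepsilon$.

Put $f_u:=\langle\phi^a_{x_a}|E^a_u|\phi^a_{x_a}\rangle$, and let $w$ be the outcome of $E^b$. By (D.1),
$$\mathbb E\sum_u\big(f_u-\mathbf 1[u=w]\big)^2\le486\,\varepsilon .$$
If $g(x_a)\ne w$, then $f_{g(x_a)}\ge f_w\ge0$, so the sum is at least $(1-f_w)^2+f_w^2\ge\frac12$. This event therefore has probability at most $972\varepsilon$. The expression in the pure-state claim is exactly twice this probability. ∎

## E Learning

*Proof of Theorem 2.5.* Embed every fragment in $\mathbb C^q$. Put $\xi:=c_0(\eta/q)^2$ for a sufficiently small universal constant $c_0$. Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Measurements.** On one fragment, choose a uniformly random element $G$ of a fixed orthonormal basis of Hermitian matrices. Measure it, obtaining an eigenvalue $g$, and output $S:=q^2gG$. The matrix $S$ is an unbiased estimate of the state, and $\|S\|_2\le q^2$.

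Make this measurement independently on every fragment of every copy, and average the products $S\otimes S'$. By Hoeffding's inequality, the stated number of copies gives Hermitian estimates $\tilde\rho_a,\tilde\rho_{ab}$ of all one- and two-fragment marginals to trace-norm error $\xi$, with probability at least $1-\delta/2$. The remaining steps are classical and are run separately for each $a$.

**A three-party state.** Let $\tilde\Delta$ denote discrepancy computed from the estimates, and put $N:=\|O_a\|_2^2+\|O_b\|_2^2+\|O_c\|_2^2$. Then $|\tilde\Delta-\Delta|\le4\xi N$. Find a permutation-invariant state $\omega$ on $(\mathbb C^q)^{\otimes3}$ such that $\|\omega_1-\tilde\rho_a\|_1\le2\xi$ and
$$\|(O_a)_1-(O_a)_2\|_\omega^2\le120\,(\tilde\Delta+5\xi N)\qquad\text{for all }b,c,O_a,O_b,O_c .$$

For each pair $b,c$, this says that a quadratic form in $3q^2$ real variables, with coefficients affine in $\omega$, is positive semidefinite. We thus have a semidefinite program of size $\operatorname{poly}(n,q)$. For the ensemble of Theorem 2.1, the state $\sum_xp_x|\phi_x\rangle\langle\phi_x|^{\otimes3}$ is feasible, as is every permutation-invariant state within trace-norm distance $\xi$ of it. The ellipsoid method therefore finds a solution in polynomial time.

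**Doubling.** Apply Lemma C.1 until there are $3m$ parties, and call the new state $\omega$. Symmetrization can be performed one party at a time, so this takes time $\operatorname{poly}(q^m)$.

For the analysis, fix a record of operators of norm at most one and put $O:=O_a$. In the notation of Appendix C.1,
$$c\le1080\,\Delta+O(q\xi).$$

**A cloning tree.** Let $h$ be the least even integer with $2^h\ge q^5/\xi$. Start with the two-group state $\beta$. Keep the first group, and call one of its parties $0$. Expand the second group into a binary tree of depth $h$, using $\Lambda_\omega$ and $\Lambda_{\omega^T}$ on alternate levels. Retain one party from each of the $2^h$ leaf groups.

The groups on successive levels have marginals $\sigma$ and $\sigma^T$. For $R$ acting on either output group,
$$\Lambda_\omega^\dagger(R)=\Phi(R^T),\qquad\Lambda_{\omega^T}^\dagger(R)=\Phi(R)^T .$$
Consequently $O$ on a leaf party $i$ pulls back to $\Phi^hQ$, and its correlation with $O_0$ is $\langle Q,\Phi^{h+1}Q\rangle_\sigma$. By (C.1), $O_0$ and $O_i$ have squared distance at most $c(1+h/m)$. By convexity, the same bound holds between $O_0$ and the mean of $O$ over the leaves.

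Measure each leaf party as in the first step, and let $F$ be the mean of $\operatorname{tr}(SO)$ over the leaves. These estimates are unbiased and bounded by $q^{5/2}$. Replacing the leaf mean by $F$ changes only the $2^h$ diagonal terms in the expansion of the square, and so adds at most $q^52^{-h}\le\xi$.

Let $\tau$ be the state of party $0$ conditioned on all leaf outcomes. Since $\operatorname{Var}_\tau(O)\le\operatorname{tr}\tau(O-F)^2$,
$$\mathbb E\tau=\omega_1,\qquad\mathbb E\operatorname{Var}_\tau(O)\le c(1+h/m)+\xi .$$

**A finite ensemble.** We can sample $\tau$ in time $\operatorname{poly}(q^m,2^h)$ by drawing the leaf outcomes one at a time. Each conditional probability, and finally $\tau$ itself, is obtained by applying the adjoint channels from the leaves to the root.

Draw $\operatorname{poly}(q/\xi)\log(n/\delta)$ samples. Except with probability $\delta/(2n)$, the empirical means of $\tau$ and $\tau\otimes\tau$ are accurate to $\xi$ in trace norm. Diagonalize the samples and output the resulting ensemble. Its mean $\tilde\sigma$ and its average variance satisfy
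$$\|\tilde\sigma-\rho_a\|_1\le4\xi,\qquad V(O)\le c(1+h/m)+3\xi .$$
No step of the algorithm, and no success event, depended on the record.

**Return to $\rho$.** By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, there is a state $\rho'$ with $\rho'_a=\tilde\sigma$ and $\|\rho'-\rho\|_1=O(\sqrt\xi)$. Apply Lemma D.2 to $\rho'$ with $P=O_b$. Both squared seminorms in that lemma are expectations of operators of norm at most four, so
$$\|\widehat O_a-O_b\|_\rho^2\le2\Delta+2V(O_a)+O(\sqrt\xi).$$
Since $h=O(\log(q/\eta))$, the triangle inequality and the choice of $\xi$ complete the proof. ∎

## F Normal Fluctuations and Entangled Games

*Proof of Theorem 2.6.* Assign each site independently to $A$, $B$ or $C$ with probability $\lambda$ each, and otherwise to none of them. Take the ensemble that Lemma D.1 gives for $\rho_{ABC}$. Perform its square-root measurement on $A$, and reset $A$ to the product state $|0_A\rangle$. The label $z$ consists of the assignment and the outcome. A set $Z$ misses $A$ with probability at least $1-\lambda|Z|$, which proves the first claim.

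Let $H_Z^A:=\langle0_A|H_Z|0_A\rangle\otimes I_A$, and let $H'_Z$ be its average over assignments. Both are supported on $Z$ and have norm at most $\|H_Z\|$. Put
$$H^A:=\sum_ZH^A_Z,\qquad O_S:=\sum_{Z\subseteq S}\lambda^{-|Z|}H'_Z\quad\text{for }S=A,B,C .$$

Each of these four operators has the form $\sum_ZX_Z$, where $X_Z$ depends only on the assignment of the sites in $Z$. In each case $\mathbb EX_Z=H'_Z$ and $\mathbb E\|X_Z\|_\rho^2\le\lambda^{-k}\|H_Z\|^2$. Terms with disjoint supports are independent, so Cauchy–Schwarz gives
$$\mathbb E\Big\|\sum_Z(X_Z-H'_Z)\Big\|_\rho^2\le w:=\lambda^{-k}W(H).$$

Any two of the four operators thus have expected squared distance at most $4w$. Hence the record $(O_A,O_B,O_C)$ has $\mathbb E\Delta\le12w$, and $\mathbb EV(O_A)\le54w$. Since $H^A$ acts outside $A$, Lemma D.2 and Minkowski's inequality give
$$\mathbb E\operatorname{Var}_{\rho_z}(H^A)\le\mathbb E\|\widehat O_A-H^A\|_\rho^2\le(2+\sqrt{54})^2w\le88w .$$

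Finally,
$$\operatorname{Var}_{\rho_z}(H)-\operatorname{Var}_{\rho_z}(H^A)=\sum_{Z,Z'}\operatorname{tr}\big[\rho_zH_Z\big(I-|0_A\rangle\langle0_A|\big)H_{Z'}\big].$$
Terms with $Z\cap Z'=\varnothing$ vanish because $|0_A\rangle$ is a product state. The others contribute at most $W(H)\le w$. ∎

*Proof of Corollary 2.7.* Answering according to an optimal assignment gives the upper bound.

For the lower bound, take any entangled strategy. By Naimark's theorem, we may assume that its measurements are projective. Let $\varepsilon_1,\varepsilon_2$ be its rejection probabilities in the two tests.

Apply Theorem 2.1 to the shared state, and perform the resulting measurement on the system of player 3. This one measurement does not depend on any question. For each variable $v$, Corollary 2.4 turns its outcome into a value $\alpha(v)$, and so we obtain a random global assignment $\alpha$. Averaged over $v$, the value $\alpha(v)$ differs from the answer of player 2 with probability at most $1000\varepsilon_1$.

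Now run the second test alongside this measurement. The three measurements act on different systems. With probability at least $1-\varepsilon_2-1000\varepsilon_1$, player 1 gives a satisfying answer that agrees with $\alpha$ at $v$. Given the constraint, the joint distribution of that answer and $\alpha$ does not depend on $v$. A union bound over the $k$ variables shows that $\alpha$ violates a random constraint with probability at most $k(\varepsilon_2+1000\varepsilon_1)$. Therefore
$$1-\mathrm{val}\le2000\,k\cdot\frac{\varepsilon_1+\varepsilon_2}2 .\qquad∎$$
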